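# The Tolerance Needed for Accurate and Stable Gaussian Mean Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-tree mean shift bounds the relative error of each iteration by a tolerance $\tau$. We study how small $\tau$ must be for this guarantee to control the trajectory. We take the Gaussian kernel, $N$ independent samples from a smooth density in fixed dimension $D\ge2$, and bandwidth $h=N^{-a}$ with $0<a<1/(D+2)$. A non-critical query is followed for $T/h^2$ iterations, with $T$ fixed. With probability tending to one, an inverse-polynomial tolerance keeps every run within one bandwidth of the exact run if and only if $D\le4$ or $a\le1/(D+3)$. For $D\ge6$ and $a>1/(D+3)$, the critical tolerance is $\exp(-(1+o(1))(D-5)I/(Nh^{D+3}))$ for an explicit constant $I$. In part of this range we also give a truncated Gaussian example in which errors of size $\exp(-N^c)$, made in the first iteration only, move almost all converged queries by many bandwidths.

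## 1 Introduction

This paper examines what a per-iteration error bound can guarantee about mean shift (MS). Wang, Lee, Gray and Rehg (2007) introduced dual-tree mean shift (DT-MS), which computes every mean vector to a relative tolerance $\tau$. Their aims were *accuracy*, meaning a guaranteed error, and *stability*, meaning agreement between runs. They noted that their theorem covers a single iteration, and some of their experiments end with an error larger than $\tau$. The natural improvement would be a bound on the final error, even one that loses a factor polynomial in $N$.

We show that no such bound follows from the per-iteration guarantee. The obstruction does not need specially arranged data or a query near a cluster boundary. It occurs for random samples from any smooth density, once the dimension is at least five and the bandwidth is below a threshold. Our contributions are the following, all for the Gaussian kernel and independent samples.

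1. We find exactly when an inverse-polynomial tolerance controls a trajectory over $T/h^2$ iterations (Table 1). For $D\ge6$ and $1/(D+3)<a<1/(D+2)$, our upper and lower bounds on the number of accurate digits have the same leading constant (Theorem 1).
2. For $D\ge6$ and $1/(D+3)<a<2/(2D+5)$, we show that runs which separate stay apart over this horizon (Theorem 2). This gives an example in which the algorithm, with its own stopping rule, is unstable on almost all data points (Corollary 3).

Table 1: The critical tolerance $\tau^*$, defined in Section 1.1. Here $\Lambda=1/(Nh^{D+3})$.

| | $0<a\le\frac1{D+3}$ | $\frac1{D+3}<a<\frac1{D+2}$ |
|---|---|---|
| $2\le D\le4$ | $\tau^*\ge N^{-C}$ | $\tau^*\ge N^{-C}$ |
| $D=5$ | $\tau^*\ge N^{-C}$ | $e^{-o(\Lambda)}\le\tau^*\le e^{-N^c}$ |
| $D\ge6$ | $\tau^*\ge N^{-C}$ | $\tau^*=e^{-(1+o(1))(D-5)I(T)\Lambda}$ |

The lower bounds concern the guarantee. They exhibit a run that satisfies it, and do not analyze the particular errors made by a given tree.

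### 1.1 Mean shift

Fix $D\ge2$. The reference set $X_R=\{X_1,\dots,X_N\}$ is drawn independently from a density $p$, and
$$m(\xi)=\frac{\sum_i e^{-|X_i-\xi|^2/2h^2}X_i}{\sum_i e^{-|X_i-\xi|^2/2h^2}},\qquad h=N^{-a},\quad 0<a<\frac1{D+2}.$$
In this range the kernel estimate of $\nabla p$ is consistent. The exact run from a query $\xi_0$ is $\xi_{n+1}=m(\xi_n)$. A *$\tau$-run* is any sequence with $\hat\xi_0=\xi_0$ that satisfies the DT-MS guarantee
$$|\hat\xi_{n+1}-m(\hat\xi_n)|_1\le\tau\,|m(\hat\xi_n)|_1. \tag{1}$$

Let $b=\nabla\log p$, and let $\gamma$ solve $\dot\gamma=b(\gamma)$ with $\gamma(0)=\xi_0$. We fix $T>0$ and assume throughout:

**(A)** $\gamma$ exists on $[0,T]$, the density $p$ is positive and $C^\infty$ near $\gamma([0,T])$, and $\nabla p(\xi_0)\ne0$.

The exact iterate $\xi_n$ is close to $\gamma(nh^2)$, so $T/h^2$ iterations move the query a constant distance. The *critical tolerance* $\tau^*$ is the supremum of those $\tau\le1$ for which every $\tau$-run satisfies $|\hat\xi_n-\xi_n|\le h$ for all $n\le T/h^2$. Put
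$$\Lambda=\frac1{Nh^{D+3}},\qquad \kappa(t)=\frac1{8(4\pi)^{(D-1)/2}\,|\nabla p(\gamma(t))|},\qquad I(t)=\int_0^t\kappa(s)\,ds.$$

### 1.2 Previous analyses

Yamasaki and Tanaka (2023) study the convergence of exact MS, and Carreira-Perpiñán (2015) surveys approximate versions. Arias-Castro, Mason and Pelletier (2016), Azizyan et al. (2015) and Arias-Castro and Qiao (2022) compare MS or its gradient lines with those of the true density.

The standard tool in such comparisons is Gronwall's inequality with a uniform bound on the Hessian. Applied to (1), it bounds the amplification of errors by $N^C\exp(\tilde O((Nh^{D+4})^{-1/2}))$. This is superpolynomial as soon as $a>1/(D+4)$, in every dimension. Our upper bounds are smaller because they use cancellation along the path. Koltchinskii, Sakhanenko and Cai (2007) use such cancellation to study the fluctuations of a single estimated integral curve. We know of no earlier lower bound on $\tau^*$ for random data.

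The mechanism comes from the theory of random flows. A particle driven quickly through a weak random field behaves diffusively (Kesten & Papanicolaou, 1979). An isotropic Brownian flow of gradient type in $\mathbb R^d$ has a top Lyapunov exponent with the sign of $d-4$ (Le Jan, 1985; Baxendale & Harris, 1986). The $d=D-1$ directions transverse to an MS path explain our factor $D-5$.

Convergence to a Brownian flow would not prove our results, because we need exponentially small separations and polynomially many Lyapunov times. We prove a drift estimate that is uniform in the separation. It uses the delayed conditioning of Khasminskii (1966) and of Kesten and Papanicolaou. It also uses the embedding of near-identity maps into flows, due to Neishtadt (1984) and made explicit by Gelfreich and Vieiro (2024).

## 2 Error growth in mean shift

Three issues must be handled. The iteration is discrete, errors along the path behave differently from errors across it, and the path depends on the sample that perturbs it. We treat them in this order.

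**Notation.** Constants $c,C>0$ may depend on $D,p,\xi_0,T,a$ and on other fixed parameters. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$. "With high probability" (w.h.p.) means with probability tending to one. Put
$$\lambda=Nh^D,\quad L=\log N,\quad \ell=hL,\quad \Lambda_1=\max(\Lambda,1),\quad \delta=L\sqrt{h\Lambda_1},\quad \mu=\delta L^4.$$
Then $h\le\delta^2$, and both $\delta$ and $\mu$ are $O(N^{-c})$.

Fix $T_1$ slightly larger than $T$, and extend $\gamma$ a little beyond $[0,T_1]$. A thin tube $U$ around this curve is a disjoint union of discs normal to it. The *level* $\theta(\xi)$ is the value of $t$ whose disc contains $\xi$. The function $\theta$ is smooth and Lipschitz. On the curve $\nabla\theta=b/|b|^2$, and we take $U$ so thin that $\nabla\theta\cdot b\ge1/2$.

We work in bandwidth units $x=\xi/h$, and the level of $x$ means $\theta(hx)$. With $K$ the standard normal density, let
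$$f(x)=\sum_iK(x-X_i/h),\qquad \bar f(x)=\lambda\int K(x-x')p(hx')\,dx'.$$
One MS step is $x\mapsto x+v(x)$, where $v=\nabla f/f$.

Call the sample *good* if $|f-\bar f|\le L\sqrt\lambda$ on the complex $4$-neighborhood of $U/h$. Complex neighborhoods are taken in the maximum norm. The summands of $f$ are bounded there and have total variance $O(\lambda)$. By Bernstein's inequality on a net of polynomial size, the sample is bad with negligible probability.

On the same neighborhood, Taylor expansion of $p$ gives $\bar f=\lambda(p+O(h))$ and $\nabla\bar f=\lambda h(\nabla p+O(h))$, with $p$ and $\nabla p$ evaluated at $h\operatorname{Re}x$. Also $L/\sqrt\lambda\le h\delta$. For a good sample, Cauchy's estimates therefore give
$$v(x)=h\,b(h\operatorname{Re}x)+O(h\delta) \tag{2}$$
on the $3$-neighborhood. Every derivative of $v$ of fixed positive order is $O(h\delta)$ on $U/h$.

**Replacing the iteration by a flow.** We use Theorem 1 of Gelfreich and Vieiro (2024) in the following form. Suppose $g$ is analytic and $|g-\mathrm{id}|\le\epsilon_0\le1/(6e)$ on the complex $1$-neighborhood of a set $S$. Let $2\le k\le1+1/(6e\epsilon_0)$, and write $g^i$ for the iterates of $g$. Then
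$$V=\sum_{j=1}^k\frac{(-1)^{j-1}}j\sum_{i=0}^j\binom ji(-1)^{j-i}g^i$$
is analytic and bounded by $2\epsilon_0$ on the $\frac13$-neighborhood of $S$. On $S$, its time-one map differs from $g$ by at most $3\epsilon_0e^{-k}$.

**Lemma 1.** *A good sample determines a smooth vector field $V$ on $U/h$ with these properties.*

*(a) Its time-one map is within $e^{-c/h}$ of $\mathrm{id}+v$.*

*(b) $V-v$ and its derivatives of each fixed order are $O(h^2)$.*

*(c) Suppose two good samples differ only in points at distance at least $s\ge cL$ from $x$, in bandwidth units. Then their fields, and the first derivatives of their fields, differ at $x$ by at most $N^Ce^{-cs^2}$.*

**Proof:** Apply the cited theorem to $g=\mathrm{id}+v$, with $S$ the unit polydisc about $x$ and $k=\lfloor c/h\rfloor$ for a small $c$. This gives (a) and $V=O(h)$. By Cauchy's estimates, the time-one map is $\mathrm{id}+V+O(h^2)$ on $S$. Hence $V-v=O(h^2)$ on $S$, which gives (b).

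In (c), the two shift fields satisfy $|v-v'|\le\epsilon_1=N^Ce^{-cs^2}$ on the polydisc of radius $2$. For complex $|\zeta|\le h/\epsilon_1$, the field $v+\zeta(v'-v)$ is still $O(h)$. The corresponding $V$ is analytic in $\zeta$ and is $O(h)$. The Schwarz lemma bounds its change from $\zeta=0$ to $\zeta=1$ by $C\epsilon_1$ on $S$. Cauchy's estimates give the bound on derivatives. $\square$

**Comparing two curves.** We compare flow lines at equal levels, which removes the error along the path. With $\nabla\theta$ evaluated at $hx$, define
$$F=\frac V{\nabla\theta\cdot V},\qquad \bar F=\frac{\nabla\bar f}{\nabla\theta\cdot\nabla\bar f},\qquad u=\frac{(\mathrm{Id}-\bar F\nabla\theta^{\top})\nabla f}{\nabla\theta\cdot\nabla\bar f},\qquad \nu=\frac{\nabla\theta\cdot\nabla(f-\bar f)}{\nabla\theta\cdot\nabla\bar f}.$$
The field $u$ is unchanged if any constant multiple of $\bar f$ is subtracted from $f$. For a good sample, $u$, $\nu$ and their derivatives are therefore $O(\delta)$. The derivatives of $\bar F$ are $O(h)$. The identity $\nabla f/(\nabla\theta\cdot\nabla f)=\bar F+u/(1+\nu)$ and Lemma 1(b) give
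$$F=\bar F+u-\nu u+O(\delta^3+h)\quad\text{in }C^2. \tag{3}$$

Flow lines of $V$, parametrized by level, solve $\dot x=F(x)/h$. Let $x(t)$ be the solution with $x(0)=\xi_0/h$. Choose a deterministic level $t_0\in[0,T_1]$ and a deterministic vector $z_0\perp b(\gamma(t_0))$ with $0<|z_0|\le1$. Let $\hat x(t)$ be the solution with $\hat x(t_0)=x(t_0)+z_0$. All estimates below are uniform in $t_0$ and $z_0$.

Since $F=b/(\nabla\theta\cdot b)+O(\delta)$, Gronwall's inequality keeps both curves within $O(\delta/h)$ of $\gamma(t)/h$. Put
$$z=\hat x-x,\qquad r=|z|,\qquad y=\log r.$$
We have $|\dot y|\le C\delta/h$, so $y$ changes by $o(1)$ over an interval of length $\ell$. For a bad sample, set $y\equiv\log|z_0|$ and $r=e^y$.

To define stopping times we round $y$. Let $Z$ be uniform on $[0,1]$ and independent of the sample. The *record* is the process
$$\tilde y(t)=\lfloor y(t_0+j\ell)+Z\rfloor\qquad\text{for } t_0+j\ell\le t<t_0+(j+1)\ell.$$
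It satisfies $|\tilde y-y|\le2$.

**Averaging over the sample.** Write $q=r^2/4$, $\alpha=(1-e^{-q})/q$ and $\beta=\alpha+2e^{-q}$. For a function $\phi$ of $y$, define
$$\mathcal L\phi=\Lambda\kappa(t)\big[\beta\phi''+((D-2)\alpha-\beta)\phi'\big],\qquad \|\phi\|_y=\max_{1\le j\le3}\ \sup_{|y'-y|\le1}|\phi^{(j)}(y')|.$$
Let $\mathcal E=C_0\big(1+\Lambda_1\mu/(1+r)\big)$ for a sufficiently large constant $C_0$.

**Lemma 2.** *Let $t_0+\ell\le t\le T_1+\ell$. Let the smooth function $\phi$ be chosen from the record up to $t-\ell$. Suppose its first three derivatives are at most $N^C$ in absolute value within distance $5$ of $\tilde y(t-\ell)$. Then, at level $t$,*
$$\mathbb E[\phi'(y)\dot y]\le\mathbb E\big[\mathcal L\phi(y)+\mathcal E\|\phi\|_y\big]+\text{negligible}.$$

**Proof:** Bad samples contribute negligibly to both sides. In this proof $p$ and $b$ denote their values at $\gamma(t)$, and $P$ is the projection onto $b^\perp$.

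*Step 1: expansion.* Let $\Psi_s$ and $\bar\Psi_s$ be the flows of $F$ and $\bar F$. Both raise the level by $hs$. Put
$$x^0=\bar\Psi_L(x(t-\ell)),\qquad \hat x^0=\bar\Psi_L(\hat x(t-\ell)),\qquad z^0=\hat x^0-x^0.$$
These two points have level $t$, so $z^0\perp b$. Define
$$A(x)=\int_0^Lu(\bar\Psi_{-s}x)\,ds,\qquad Q=(\nabla u)A-\nu u.$$

By (3), $F-\bar F=u+O(\delta^2)$ in $C^1$, and the first two derivatives of $F$ are $O(\delta)$. Thus $\Psi_s-\bar\Psi_s=O(\delta L)$ in $C^1$ for $0\le s\le L$. Substituting this into the integral equation for $\Psi_s-\bar\Psi_s$, and then applying Taylor's formula, gives in $C^1$
$$\Psi_L\bar\Psi_{-L}=\mathrm{id}+A+O(\delta^2L^2),\qquad (u-\nu u)\circ\Psi_L\bar\Psi_{-L}=u+Q+O(\delta^3L^2).$$

Write $[g]=g(\hat x^0)-g(x^0)$ and $r_*=\min(r,1)$. We have $|z^0|=(1+o(1))r$ and $|[g]|\le Cr_*\|g\|_{C^1}$. Hence
$$z=z^0+[A]+O(\delta^2L^2r_*),\qquad h\dot z=[u]+[Q]+O(hr+\delta^3L^2r_*).$$
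Let $\varphi(z)=\phi(\log|z|)$. For $1\le j\le3$, its $j$th derivatives between $z^0$ and $z$ are $O(r^{-j}\|\phi\|_y)$. Since $\delta^3L^2=h\Lambda_1\mu$, we obtain
$$h\phi'(y)\dot y=\Pi+O\!\Big(h\Big(1+\frac{\Lambda_1\mu}{1+r}\Big)\|\phi\|_y\Big), \tag{4}$$
where
$$\Pi=\nabla\varphi(z^0)\cdot([u]+[Q])+[u]^{\top}\nabla^2\varphi(z^0)[A].$$

*Step 2: decoupling.* Let $\Sigma$ be the part of $U$ whose level is within $\ell/2$ of $t$. Form a second sample by independently redrawing each point in $\Sigma$ from the density conditioned on $\Sigma$. The two samples have the same law. Suppose both are good.

For $s\ge L$, points of level $t-hs$ are at distance at least $cs$ from $\Sigma/h$. By Lemma 1(c), the two versions of $F$ differ there by at most $N^Ce^{-cs^2}$ in $C^1$. By Gronwall's inequality, the two versions of $x$, and likewise of $\hat x$, differ at this level by at most
$$\int_s^\infty N^Ce^{-cs'^2}e^{C(s'-s)}\,ds'\le N^Ce^{-cs^2/2}.$$

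Next, $h\dot z=Mz$, where $M$ is the average of $\nabla F$ on the segment from $x$ to $\hat x$. The two versions of $M$ differ by at most $N^Ce^{-cs^2/2}$. Also $r(t-hs')\le e^{C(s'-s)}r(t-hs)$ for $s'\ge s$. The same integral estimate now shows that, up to level $t-\ell$, the two versions of $z$ differ by a negligible multiple of $r$.

Use the same $Z$ for both samples. A record has polynomially many entries, so the two records agree up to $t-\ell$ except with negligible probability.

Let $\Pi'$ be obtained from $\Pi$ by taking $\phi,x^0,\hat x^0$ from the second sample, while $u,A,Q$ still come from the first. Set $\Pi'=0$ if the second sample is bad. The formula
$$[g]=\int_0^1\nabla g(x^0+sz^0)\,z^0\,ds$$
shows that $\Pi'$ is polynomially bounded for every value of the first sample, however small $z^0$ is. It also shows that $\Pi-\Pi'$ is negligible when both samples are good and the records agree. So it suffices to compute $\mathbb E\Pi'$.

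*Step 3: covariances.* Condition on $Z$ and on a good second sample. The $N_\Sigma$ points of the first sample in $\Sigma$ are then independent, with the conditioned density. Put $\psi=N_\Sigma/(N\Pr(X\in\Sigma))$, where $X$ is a draw from the density. Since $N\Pr(X\in\Sigma)\asymp N\ell\ge\lambda$, we have $\psi=1+O(\delta)$ except with negligible probability.

Let $x$ lie on the segment from $x^0$ to $\hat x^0$. Its distance from the complement of $\Sigma/h$ is at least $cL$. Up to negligible terms, the conditional mean of $f$ at $x$ is therefore $\psi\bar f$, and likewise for derivatives. It follows that $u(x)$ and its derivatives have negligible conditional means.

Let $\rho(w)=(K*K)(w)=(4\pi)^{-D/2}e^{-|w|^2/4}$. For any $x'\in U/h$ and fixed multi-indices $i,j$,
$$\operatorname{Cov}\big(\partial^if(x),\partial^jf(x')\big)=\lambda p\,\big(\partial_x^i\partial_{x'}^j\rho(x-x')+O(\delta)\big). \tag{5}$$
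Indeed, the second-moment term is a Gaussian integral centered within $O(\delta/h)$ of $\gamma(t)/h$, in which replacing the density by $p$ costs $O(\lambda\delta)$. The product-of-means term is $O(\lambda h^D/\ell)=O(\lambda h)$.

In the region concerned, $u$ equals $(\lambda hp)^{-1}(P+O(\delta))\nabla f$. The coefficient of $\nabla(f-\bar f)$ in $\nu$ is similarly $(\lambda hp)^{-1}(b/|b|^2+O(\delta))$. These $O(\delta)$ terms are deterministic and have derivatives $O(h)$. Also $\bar\Psi_{-s}x'=x'-sb+O(\delta L)$ in $C^1$.

Each term of $Q(x)$ contains a factor $u(x)$ or $\nabla u(x)$, so its mean is a covariance up to a negligible term. The main term of (5) is translation invariant. Hence $\mathbb EQ(x)$ is a constant vector plus $O(\delta^3L^2)$ in $C^1$, and
$$\mathbb E[Q]=O(\delta^3L^2r_*).$$
Here and until the last paragraph of the proof, $r$, $r_*$ and $q$ refer to $|z^0|$.

Now take $x,x'$ on the segment and put $w=x-x'$, so that $w\perp b$. Using $1/(\lambda h^2)=h\Lambda$, (5) gives
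$$\mathbb E\,u(x)A(x')^{\top}=-\frac{h\Lambda}p\int_0^\infty P\,\nabla^2\rho(w+sb)\,P\,ds+O(\delta^3L^2)=\frac{h\Lambda\sqrt\pi}{p|b|}\rho(w)\Big(\frac P2-\frac{ww^{\top}}4\Big)+O(\delta^3L^2).$$
The error bound persists under one derivative in each of $x$ and $x'$ along the segment. Taking differences in both variables,
$$\mathbb E\,[u][A]^{\top}=h\Lambda\kappa\big(\alpha r^2P+2e^{-q}z^0(z^0)^{\top}\big)+O(\delta^3L^2r_*^2).$$

The Hessian of $\varphi$ has eigenvalue $(\phi''-\phi')/r^2$ along $z^0$. It has eigenvalue $\phi'/r^2$ in the other $D-2$ directions of $b^\perp$. So the conditional mean of $\Pi'$ is $h\mathcal L\phi(\log|z^0|)$, up to an error of the size in (4).

Finally, the second sample has the law of the first. Replacing $\log|z^0|$ by $y$ changes the argument by $O(\delta L/(1+r))$, which gives another error of the size in (4). $\square$

Let $t_0\le\sigma\le\sigma'\le T_1$ be stopping times of the record, and let $\phi(t,y)$ be chosen from the record up to $\sigma$. Apply Lemma 2 to $\phi(t,\cdot)\mathbf 1\{\sigma\le t-\ell<\sigma'\}$ and integrate in $t$. Provided this function satisfies the polynomial bound,
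$$\mathbb E\Big[\phi(t,y(t))\Big]_{t=\sigma+\ell}^{t=\sigma'+\ell}\le\mathbb E\int_{\sigma+\ell}^{\sigma'+\ell}\big(\partial_t\phi+\mathcal L\phi+\mathcal E\|\phi\|_y\big)\,dt+\text{negligible}. \tag{6}$$

**Lemma 3.** *Let $0<R\le\infty$, and let $\chi(t,y)$ be smooth and deterministic. Suppose that for $r\le e^{10}R$ we have $|\partial_t\chi|\le C\Lambda_1$, $\|\chi\|_y\le1$ and*
$$\partial_t\chi+\mathcal L\chi+\Lambda\kappa\beta(\partial_y\chi)^2+14\,\mathcal E\|\chi\|_y\le0. \tag{7}$$
*Let $\sigma$ be a stopping time of the record and $0\le H\le\log N$. Then the following event has probability at most $Ce^{-H}$: for some $t\in[\sigma,T_1]$, we have $r\le R$ on $[\sigma,t]$ and $\chi(t,y(t))-\chi(\sigma,y(\sigma))\ge H$.*

**Proof:** Take $\phi=\exp(\chi-\chi(\sigma,\tilde y(\sigma)))$, or $\phi=0$ if $\tilde y(\sigma)>\log R+2$. Let $\sigma'$ be the first time from $\sigma$ on at which $\tilde y>\log R+2$, or $\phi(t,\tilde y(t))\ge e^{H-4}$, or $t=T_1$. The polynomial bound then holds. Since $\|\phi\|_y\le5e\,\phi\|\chi\|_y$, the integrand in (6) is nonpositive.

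Over an interval of length $\ell$, $\chi(t,y(t))$ changes by $o(1)$, because $\Lambda_1\ell\to0$. So $\phi\le e^3$ at time $\sigma+\ell$. On the event in question, $\phi\ge e^{H-7}$ at time $\sigma'+\ell$. Markov's inequality finishes the proof. $\square$

We will use the elementary bounds $e^{-q}\le\alpha\asymp(1+r)^{-2}$ and $3e^{-q}\le\beta\le3\alpha$. For $D\ge5$ they give
$$\mathcal Ly\ge(D-5)e^{-q}\Lambda\kappa,\qquad \mathcal L(r^2)=2r^2(\beta+(D-2)\alpha)\Lambda\kappa\ge8(D-1)(1-e^{-q})\Lambda\kappa. \tag{8}$$

### 2.1 The critical tolerance

**Theorem 1.** *Consider Gaussian MS on independent samples, with $D\ge2$, $0<a<1/(D+2)$ and assumption (A).*

*(i) If $D\le4$ or $a\le1/(D+3)$, then w.h.p. $\tau^*\ge N^{-C}$.*

*(ii) If $D\ge5$ and $a>1/(D+3)$, then w.h.p. $\tau^*\le\exp(-N^c)$. Moreover,*
$$\frac{\log(1/\tau^*)}{\Lambda}\longrightarrow(D-5)\,I(T)\quad\text{in probability.}$$

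**Proof:** *A sufficient tolerance.* Fix $0<\eta\le1/4$ and put $G(t)=\max(D-5+4\eta,0)\,\Lambda I(t)$. Take $R=1/L$ and $\chi=\eta(y-G(t))-C_1t$. For $r\le e^{10}R$ we have $\alpha=1+o(1)$ and $\beta=3+o(1)$. The left side of (7) is at most
$$-C_1-\eta(\eta-o(1))\Lambda\kappa+C(1+\Lambda\mu),$$
which is negative for a large constant $C_1$.

Take $|z_0|=e^{-N}$, so that $r\le e^{-N+C/h}<R$ throughout. Lemma 3 with $\sigma=t_0$ and $H=\log N$ shows that, with probability $1-O(1/N)$,
$$r(t)\le N^Ce^{G(t)-G(t_0)}|z_0|\qquad\text{for all }t\in[t_0,T_1].$$
W.h.p. this holds for all $t_0\in h\mathbb Z\cap[0,T_1]$ and for $D-1$ orthogonal choices of $z_0$ at each, since $1/h=o(N)$.

Consider the map that carries level $t'$ to level $t\ge t'$ along the flow. Its second derivatives are at most $e^{C/h}$, so the difference quotients above give its derivative at $x(t')$ up to $o(1)$. Changing $t'$ by at most $h$ costs a bounded factor. This derivative therefore has norm at most $N^Ce^{G(t)-G(t')}$ for all $0\le t'\le t\le T_1$.

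Let $x_n^V$ be the flow of $V$ from $\xi_0/h$ at time $n\le T/h^2$. By (2), its level is $s_n=nh^2+O(\delta)$. Let $J_{j,n}$ be the derivative of this flow from time $j$ to time $n$. It maps $V(x_j^V)$ to $V(x_n^V)$. On a vector tangent to the level, it equals the level-to-level derivative minus $V(x_n^V)$ times the derivative of the transit time. The transit time is $\int dt/(h\nabla\theta\cdot V)$, whose integrand has polynomially bounded gradient. Since $G$ is nondecreasing,
$$\|J_{j,n}\|\le N^Ce^{G(s_n)-G(s_j)}.$$

For any $\tau$-run put $d_n=\hat\xi_n/h-x_n^V$ and $\tau_1=\tau/h+e^{-c/h}$. As long as $|d_j|\le1$ for $j<n$, Lemma 1(a) gives
$$d_n=\sum_{j<n}J_{j+1,n}\,O(|d_j|^2+\tau_1).$$
Choose $C_2$ large and suppose $\tau_1\le N^{-2C_2}e^{-G(T_1)}$. By induction, $|d_n|\le N^{C_2}\tau_1e^{G(s_n)}\le1/2$, because this bound at time $j$ implies $|d_j|^2e^{-G(s_{j+1})}\le\tau_1$. The exact run is also a $\tau$-run, and $G(T_1)=o(1/h)$. Therefore w.h.p.
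$$\tau^*\ge N^{-C}e^{-G(T_1)}.$$

Under the hypothesis of (i), the choice $\eta=1/4$ gives $G=O(1)$, which proves (i). Letting $\eta\downarrow0$ and $T_1\downarrow T$ proves the upper bound on $\log(1/\tau^*)/\Lambda$ in (ii).

*A run with one error.* From now on $a>1/(D+3)$, so $\Lambda$ is a positive power of $N$. Given $\tau\le1$, take $t_0=0$ and $|z_0|=\tau h^2$, and set
$$\hat\xi_n=m^n(\xi_0+hz_0)\qquad(n\ge1). \tag{9}$$
For a good sample, the first step has error at most $2\tau h^3$. By (2), $|m(\xi_0)|\ge ch^2$, even when $\xi_0=0$. All later steps are exact, so (9) is a $\tau$-run.

The map $\mathrm{id}+v$ has local Lipschitz constant $1+O(h\delta)$. For $T/h^2$ steps, the two runs therefore stay within $Ch^{-2}e^{C\delta/h-c/h}=o(1)$ bandwidths of the corresponding orbits of $V$. These orbits trace the curves $x(\cdot)$ and $\hat x(\cdot)$.

Since $F$ is bounded and $\theta$ is Lipschitz, any two levels satisfy
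$$|x(t)-x(t')|\le C|t-t'|/h\le C|\hat x(t)-x(t')|.$$
So $r(t)\le C|\hat x(t)-x(t')|$. For $1\le n\le T/h^2$ and $0\le n'\le T/h^2$ it follows that
$$|\hat\xi_n-\xi_{n'}|\ge h\big(c\,r(\hat s_n)-o(1)\big), \tag{10}$$
where $\hat s_n=nh^2+O(\delta)$ is the level of the second orbit at time $n$. Consecutive levels $\hat s_n$ are $O(h^2)$ apart. To prove $\tau^*\le\tau$, it therefore suffices to show that $r$ reaches a value tending to infinity by some fixed level $t_1<T$.

*Separation for $D\ge6$.* Fix $0<t_1<T$ and a small $\eta>0$. Suppose that
$$\log(1/|z_0|)\le(D-5-2\eta)\Lambda I(t_1),\qquad R\to\infty,\qquad R=o(\sqrt\Lambda),\qquad R\mu\to0. \tag{11}$$
We claim that w.h.p. $r$ exceeds $R$ by level $t_1$. Put $k=1/(R\sqrt\Lambda)$ and
$$\chi=k\big((D-5-\eta)\Lambda I(t)-y-r^2\big).$$
By (8), $\mathcal L(y+r^2)\ge(D-5)\Lambda\kappa$, so $\partial_t\chi+\mathcal L\chi\le-k\eta\Lambda\kappa$. For $r\le e^{10}R$ we also have
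$$\|\chi\|_y\le CkR^2=o(1),\qquad \beta(\partial_y\chi)^2\le Ck^2R^2=o(k),\qquad \mathcal E\|\chi\|_y\le Ck(R^2+\Lambda\mu R)=o(k\Lambda).$$
Thus (7) holds. If $r\le R$ on $[0,t_1]$, then $\chi$ increases by at least $k(\eta\Lambda I(t_1)-2R^2)$, which tends to infinity. Lemma 3 proves the claim.

Now take $R=L$ and $\tau=\exp(-(D-5-3\eta)\Lambda I(t_1))$. Then (11) holds, so w.h.p. $\tau^*\le\tau$. Letting $\eta\downarrow0$ and $t_1\uparrow T$ completes (ii) for $D\ge6$.

*Separation for $D=5$.* Put $B=N^{2c}$, with $c$ so small that $B^2(\mu+1/\Lambda)\to0$. Take $\tau=\exp(-N^c)$, so that $y(0)<0$ and $|y(0)|=o(B)$. Let $\sigma'$ be the first time the record leaves $[-B,\log B]$, or $T/2$ if that is earlier.

Let $\phi=(y+2B)^2+r^2$. Within a bounded distance of that interval, (8) and $\beta\ge3e^{-q}$ give $\mathcal L\phi\ge6\Lambda\kappa$. In the same range, $\phi=O(B^2)$ and $\mathcal E\|\phi\|_y=o(\Lambda)$. Applying (6) to $-\phi$ with $\sigma=0$ gives $\mathbb E\sigma'\le CB^2/\Lambda\to0$.

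Since $\mathcal Ly\ge0$, applying (6) to $-y$ gives
$$\mathbb E\,y(\sigma'+\ell)\ge y(0)-o(1)-C(1+\Lambda\mu)B^2/\Lambda=-o(B).$$
Always $y(\sigma'+\ell)\le\log B+5$, and an exit at the lower end gives $y(\sigma'+\ell)\le-B+3$. Such an exit therefore has probability $o(1)$. So w.h.p. $r$ reaches $B/e^2$ by level $T/2$, and $\tau^*\le\exp(-N^c)$. The stated limit for $D=5$ follows from the sufficient tolerance and $\tau^*\le1$. $\square$

## 3 Converged queries and discussions

Theorem 1 leaves open the possibility that two runs separate and then meet again. We exclude this in part of the unstable range, and then apply the result to the output of the algorithm.

**Persistence of the error.**

**Theorem 2.** *In the setting of Theorem 1, let $D\ge6$ and $1/(D+3)<a<2/(2D+5)$. Fix $0<t_1<T$ and any sequence $\omega\to\infty$. Let $\tau\le1$ satisfy $\log(1/\tau)=o(\Lambda)$. Then w.h.p. the sequence (9) is a $\tau$-run and*
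$$|\hat\xi_n-\xi_{n'}|\ge h\sqrt\Lambda/\omega\qquad\text{for all } t_1/h^2\le n\le T/h^2\text{ and }0\le n'\le T/h^2.$$
*The same holds if one reference point is replaced by $\xi_0$.*

**Proof:** We may assume $\omega\le L$. The condition on $a$ gives $\Lambda\mu^2=h\Lambda^2L^{10}\to0$. So (11) holds with $R_0=\sqrt{\Lambda/\omega}$ in place of $R$ and $t_1/2$ in place of $t_1$. Let $\sigma$ be the first time that $\tilde y\ge\log R_0-3$, or $T_1$ if there is none. W.h.p. $\sigma\le t_1/2$ and $r(\sigma)\ge e^{-5}R_0$.

Take $\chi=-y/6-C_1t$. Since $\beta\le3\alpha$ and $D\ge6$,
$$\mathcal L\chi+\Lambda\kappa\beta(\partial_y\chi)^2=-\frac{\Lambda\kappa}6\Big((D-2)\alpha-\frac76\beta\Big)\le-\frac{c\Lambda}{(1+r)^2}.$$
For any fixed $c'>0$,
$$\frac{\Lambda\mu}{1+r}\le\frac{c'\Lambda}{(1+r)^2}+\frac{\Lambda\mu^2}{4c'}.$$
Hence (7) holds for all $r$ when $C_1$ is large. Apply Lemma 3 with $R=\infty$ and $H=\frac1{24}\log\omega$. W.h.p. $r\ge c\sqrt\Lambda\,\omega^{-3/4}$ throughout $[\sigma,T_1]$, and (10) gives the result.

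Replacing one reference point by $\xi_0$ changes $f$ by $O(1)$, so the sample is still good except with negligible probability. That point has level $0$ and lies outside every slab $\Sigma$ of Lemma 2. The estimate $\psi=1+O(\delta)$ also remains valid, so the proofs are unchanged. $\square$

**An example with the stopping rule.** Algorithm 1 of Wang et al. (2007) moves all queries together. It stops once every step is shorter than a threshold $\epsilon$ in the Euclidean norm. As in their experiments, we take the query set to be $X_R$.

**Corollary 3.** *Let $p$ be the standard normal density conditioned on the unit ball. Let $D,a,\tau,\omega$ be as in Theorem 2, and let $\epsilon=h^2/2$. W.h.p. there is an execution that satisfies (1) in its first iteration, is exact afterwards, and has the following property. All but $o(N)$ of its converged queries lie at distance at least $h\sqrt\Lambda/\omega$ from their counterparts in the exact execution.*

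**Proof:** Use (9) for every query for which it satisfies (1), and the exact run for any other query. All iterates lie in the unit ball, since they are averages of reference points.

On the ball, $\bar f\ge c\lambda$ and $|\nabla\bar f|\le C\lambda$. The concentration argument of Section 2 therefore gives, w.h.p., $m=\bar m+O(h^2\delta)$ uniformly there. Here $\bar m(\xi)$ is the mean of the law
$$\mathcal N\Big(\frac{\xi}{1+h^2},\ \frac{h^2}{1+h^2}\mathrm{Id}\Big)$$
conditioned on the ball. The Jacobian of $\bar m$ is $h^{-2}$ times the covariance of this conditioned law. Conditioning a Gaussian on a convex set cannot increase its covariance (Brascamp & Lieb, 1976). Since $\bar m(0)=0$, we get
$$|m(\xi)|\le\frac{|\xi|}{1+h^2}+O(h^2\delta).$$
For $|\xi|\le0.9$ the conditioning has negligible effect, so $m(\xi)-\xi=-h^2\xi+O(h^2\delta)$.

By iteration $\lfloor h^{-2}\rfloor$, every step thus has length at most $(e^{-1}+o(1))h^2<\epsilon$. On the other hand, w.h.p. some query has norm in $[0.8,0.85]$. Up to iteration $h^{-2}/3$, its steps have length at least $(0.8e^{-1/3}-o(1))h^2>\epsilon$. Both executions therefore stop between iterations $h^{-2}/3$ and $h^{-2}$.

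Condition on $X_1=\xi_0$ with $0<|\xi_0|<1$. Then (A) holds with $\gamma(t)=e^{-t}\xi_0$, and Theorem 2 applies with $t_1=1/3$ and $T=1$. By dominated convergence, the expected fraction of queries for which its conclusion fails tends to zero. Markov's inequality completes the proof. $\square$

For instance, one may take $\tau=\exp(-N^c)$ for any $0<c<a(D+3)-1$, and $\omega=\log N$. The converged queries then move by polynomially many bandwidths. So (1) implies no bound of the form $N^C\tau^{c'}$ on the final error, even for the median query.

**Summary of the results.** Bandwidths of the order $N^{-1/(D+4)}$ used in density estimation fall under Theorem 1(i) in every dimension. This is consistent with the accuracy that Wang et al. observed with cross-validated bandwidths. For $D\ge5$, reducing the bandwidth past $N^{-1/(D+3)}$ destroys this property, although the exact run still follows the true gradient line.

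The separation $h\sqrt\Lambda$ is large compared with the bandwidth, but it tends to zero. Our lower bounds concern positions, which is how Wang et al. measure accuracy. We make no claim about cluster labels, or about the limit as $\epsilon\to0$ for a fixed sample.

## 4 Conclusions

We have determined when an inverse-polynomial tolerance in each iteration controls Gaussian MS on random samples over $T/h^2$ iterations. Within the consistent range $0<a<1/(D+2)$, it does so exactly when $D\le4$ or $a\le1/(D+3)$. Otherwise polynomially many accurate digits are needed, and for $D\ge6$ we have found their number to leading order.

The exact order for $D=5$ remains open. So does the case of the Epanechnikov kernel, which lacks the analyticity used in Lemma 1.
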